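# Series estimators of a bounded Sobolev regression function are rate optimal on every domain for one derivative, but not for two

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a bounded regression function whose derivatives up to order $m$ are square integrable on an open set $\mathcal X\subset\mathbb R^d$. The errors are Gaussian, and the design density $f$ is known and positive almost everywhere, but otherwise arbitrary. For $m=1$, the minimax risk in the design-weighted $L^2$-norm is determined within absolute constants, for every open set and every sample size. Within such constants, it is attained by a clipped least squares estimator built from Neumann eigenfunctions on a compact subset. For $m\ge2$, series estimators remain rate optimal for every density on $\mathbb R^d$ and on bounded Lipschitz domains. However, for all $m,d\ge2$ there is a bounded domain on which, with uniform design, the minimax risk decreases polynomially while no linear estimator does better than $1/\log n$. On a cube, Stone's rate holds in the unweighted $L^2$-norm if and only if $1/f$ is integrable.

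**Keywords:** Nonparametric regression, series estimators, least squares, minimax risk, irregular domains, degenerate design, Neumann eigenvalues.

## 1 Introduction

Consider independent, identically distributed pairs $(X_i,Y_i)$, $i=1,\dots,n$, where $X_i$ has distribution $\mu(dx)=f(x)dx$ on an open set $\mathcal X\subset\mathbb R^d$. We wish to recover $g(x)=\mathbf E(Y_i|X_i=x)$. Two criteria are commonly used for an estimator $\widehat g_n$:

- the weighted integrated squared error $\int_{\mathcal X}(\widehat g_n-g)^2f\,dx$, (1)
- the unweighted error $\int_{\mathcal X}(\widehat g_n-g)^2dx$, when $\mathcal X$ has finite volume. (2)

Both have the form $\|\widehat g_n-g\|_\nu^2$, where $\nu$ is a finite absolutely continuous measure.

Stone [23] showed that the optimal rate for $m$ derivatives is $n^{-2m/(2m+d)}$ on a regular set where $f$ is bounded below. To deal with densities that are not bounded below, Delecroix and Protopopescu [5] proposed to fit an orthonormal series by least squares on a subset $K_n\subset\mathcal X$ only, and to take the estimator equal to zero elsewhere. They studied its consistency. For the comparison with optimal rates they returned to a density bounded below on a compact support, and they mentioned the removal of this restriction as an open question.

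Particular departures from Stone's setting are understood. Gaïffas [10] found pointwise rates at a regularly varying zero of $f$. Kohler, Krzyżak and Walk [14] obtained Stone's rate for (1) under a moment condition on $X_i$. Smoothing methods which respect a complicated boundary are well established in practice (Ramsay [21]), but the corresponding minimax theory usually assumes regular volume growth and heat kernel bounds, as in Castillo, Kerkyacharian and Picard [4]. Pointwise density estimation on irregular domains was recently treated by Bertin and Klutchnikoff [1].

Here we ask for the optimal risk when nothing is assumed about the shape of $\mathcal X$ or the size of $f$, and whether series estimators attain it. Our hypotheses are:

**H0** $\mathcal X$ is open and $f>0$ almost everywhere on $\mathcal X$.

**H1** The errors $U_i=Y_i-g(X_i)$ are $N(0,1)$ and independent of the $X_i$.

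For an integer $m\ge1$ and $L>0$, the regression function belongs to
$$\mathcal G=\{g:\ |g|\le1,\ \mathcal E(g)\le L^2\},\qquad \mathcal E(g)=\sum_{j=1}^m\int_{\mathcal X}|\nabla^jg|^2dx, \tag{3}$$
where $|\nabla^jg|^2=\sum_{|\alpha|=j}|\partial^\alpha g|^2$. The weak derivatives are taken inside $\mathcal X$, and $g$ need not extend to $\mathbb R^d$. Without a bound on $g$, the minimax risk would already be infinite on any disconnected set.

Given $K\subset\mathcal X$ and an orthonormal system $e_1,\dots,e_q$ of $L^2(K,\mu)$, we use the estimator of [5], clipped to $[-1,1]$:
$$\widehat g_n=\operatorname{clip}\Big(\sum_{j=1}^q\widehat c_je_j\mathbf I_K\Big),\qquad \widehat c=\arg\min_c\sum_{i=1}^n\Big[Y_i-\sum_{j=1}^qc_je_j(X_i)\mathbf I_K(X_i)\Big]^2. \tag{4}$$
If the minimizer is not unique, we take the one of least norm. An estimator is *linear* if it has the form $\sum_iY_iw_i(x;X_1,\dots,X_n)$. Estimators may depend on $\mathcal X$, $f$, $m$ and $L$.

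General minimax theory does not settle the question. Yang and Barron [24] describe the risk (1) by metric entropy, which does not tell whether a series estimator attains it. Linear estimators are optimal within constants on orthosymmetric, quadratically convex sets (Donoho, Liu and MacGibbon [7]), and on ellipsoids under random designs (Pathak, Wainwright and Xiao [18]). For an intersection of $J$ slabs or ellipsoids, the known results lose a factor logarithmic in $J$ (Javanmard and Zhang [12], Juditsky and Nemirovski [13]). The class (3) has one constraint for each point of $\mathcal X$, so $J$ is infinite.

We show that the answer depends on $m$. For $m=1$, the estimator (4) is optimal for (1) within an absolute factor, whatever $d$, $\mathcal X$, $f$, $L$ and $n$ may be. For $m\ge2$, no density can make it suboptimal on a Lipschitz domain, but an irregular domain can make the required sample size exponentially larger than necessary.

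Section 2 states the general result. Section 3 gives a spectral formula for the minimax risk when $m=1$, and Section 4 presents the counterexample for $m\ge2$. Explicit rates are derived in Section 5, and Section 6 concludes. The proofs are collected in an Appendix.

## 2 General minimax results

Let
$$R_n(\nu)=\inf_{\widehat g_n}\sup_{g\in\mathcal G}\mathbf E\|\widehat g_n-g\|_\nu^2,$$
and let $R_n^{\rm lin}(\nu)$ be the same infimum over linear estimators. For a finite family $\Phi=(\varphi_j)$ of functions, write $|\Phi|^2=\sum_j\varphi_j^2$ and $\mathcal E(\Phi)=\sum_j\mathcal E(\varphi_j)$. We call $\Phi$ *admissible* if

**(A1)** $|\Phi|\le1$;

**(A2)** $\mathcal E(\Phi)\le L^2$;

**(A3)** $\sum_j\left(\int\varphi_jh\,d\mu\right)^2\le\|h\|_\mu^2/n$ for all $h\in L^2(\mu)$.

Condition (A3) means that the Gram matrix of $\Phi$ in $L^2(\mu)$ is at most $I/n$. Put
$$S_n(\nu)=\sup\Big\{\int|\Phi|^2d\nu:\ \Phi\text{ admissible}\Big\}.$$
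Classical lower bounds use families with disjoint supports. We allow the supports to overlap. The following assumption will be used:

**H2** Either $m=1$, or $\mathcal X=\mathbb R^d$, or $\mathcal X$ is a bounded connected Lipschitz domain.

**Theorem 1** *Assume* **H0** *to* **H2**.

**a)** *For every finite absolutely continuous measure $\nu$ and every $n\geq 1$,*
$$c\,S_n(\nu)\le R_n(\nu)\le R_n^{\rm lin}(\nu)\le2S_n(\nu).$$
*The constant $c>0$ is absolute if $m=1$. Otherwise it depends only on $m$ and $\mathcal X$.*

**b)** *For every $n$ there is an orthonormal system for which the estimator (4) satisfies*
$$\sup_{g\in\mathcal G}\mathbf E\|\widehat g_n-g\|_\mu^2\le48\,S_n(\mu).$$

**Proof.** See Appendix.

The lower bound uses the random function $\sin\langle\xi,\Phi\rangle$, with $\xi$ Gaussian. The sine enforces all the pointwise constraints at once, so that no logarithm is lost. Assumption **H2** ensures that this operation preserves smoothness.

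In part b) it is enough to know $f$ within a bounded factor. Such a change of density alters $S_n(\mu)$, and the bound of Lemma 1 in the Appendix, by bounded factors only.

## 3 The first-order case: a spectral formula

Let $m=1$. We call *window* a compact set $K\subset\mathcal X$ on which $f$ is bounded. To a window of positive measure we attach the Neumann problem $-\Delta e=\lambda f\mathbf I_Ke$ on $\mathcal X$, that is,
$$\int_{\mathcal X}\nabla e\cdot\nabla h\,dx=\lambda\int_Keh\,d\mu\qquad\text{whenever }\mathcal E(h)<\infty. \tag{5}$$
Components of $\mathcal X$ which meet $K$ in a null set are ignored.

By the Poincaré and Rellich theorems on finitely many balls, the form $\int_Kh^2d\mu$ is compact relative to $\mathcal E(h)+\int_Kh^2d\mu$. Hence (5) has discrete spectrum $0=\lambda_1(K)\le\lambda_2(K)\le\cdots$, however irregular the boundary is. The restrictions of the eigenfunctions form an orthonormal basis $(e_j^K)$ of $L^2(K,\mu)$. For a null window we put $\lambda_j(K)=\infty$ and $\widehat g_n=0$. Define
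$$\Delta_n(K,q)=\mu(\mathcal X\setminus K)+\frac qn+\frac{L^2}{\lambda_{q+1}(K)}.$$

**Theorem 2** *Assume* **H0**, **H1** *and $m=1$.*

**a)** *The estimator (4) built on $e_1^K,\dots,e_q^K$ satisfies*
$$\sup_{g\in\mathcal G}\mathbf E\|\widehat g_n-g\|_\mu^2\le12\,\Delta_n(K,q).$$

**b)** *There is an absolute constant $c>0$ such that*
$$c\inf_{K,q}\Delta_n(K,q)\le R_n(\mu)\le12\inf_{K,q}\Delta_n(K,q),$$
*where the infimum is over all windows $K$ and integers $q\ge0$.*

**Proof.** See Appendix.

The three terms are the mass that is discarded, the variance and the squared bias. Part b) says that no estimator can improve on their best compromise by more than a constant. It requires neither a bound on the eigenfunctions nor discreteness of the Neumann spectrum of $\mathcal X$ itself.

The window is obtained from an obstacle problem for vector-valued functions. Discarding a small set to obtain a strong inequality is also the theme of the factorization theorems of Nikishin and Maurey [15].

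## 4 The higher-order case: a counterexample

When $m\ge2$, assumption **H2** cannot be dropped, even for the uniform design, for which criteria (1) and (2) are proportional.

**Theorem 3** *Let $m\ge2$, $d\ge2$ and $L=1$, and assume* **H1**. *There are a bounded connected open set $\mathcal X\subset\mathbb R^d$ and constants $c,C>0$ such that, for the uniform design on $\mathcal X$ and all $n\ge2$:*

**a)** $R_n(\mu)\le Cn^{-2/(3d)}$;

**b)** *every linear estimator, clipped to $[-1,1]$ or not, satisfies*
$$\sup_{g\in\mathcal G}\mathbf E\|\widehat g_n-g\|_\mu^2\ge\frac c{\log n}.$$

**Proof.** See Appendix.

Part b) covers series, kernel, spline and finite element estimators whose tuning does not use the responses. Linear estimators are known to be suboptimal when derivatives are measured in $L^p$ with $p<2$ (Donoho and Johnstone [6]). Here both the derivatives and the error are measured in $L^2$, and Theorem 1 shows that the failure comes from the domain.

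The construction is mechanical. On a very small planar piece, a function with square integrable second derivatives is almost affine, so the piece acts as a rigid plate. Plates joined at points can add numbers. We build a linkage which computes all subset sums of $N$ inputs $\theta_i$, so that the bound $|g|\le1$ forces $\sum|\theta_i|\le C$. The linkage is modelled on the braced grids of Bolker and Crapo [2]. That elastic microstructures can impose very general constraints is known in homogenization (Camar-Eddine and Seppecher [3]).

## 5 Convergence rates

In this section $L=1$. Theorem 2 reduces polynomial rates to a Weyl-type inequality outside a small set.

**Corollary 1** *Assume* **H0**, **H1** *and $m=1$, and let $p>0$. Then $R_n(\mu)=\mathcal O(n^{-2/(2+p)})$ if and only if there is a $C$ such that, for every $q\ge1$, some window satisfies*
$$\mu(\mathcal X\setminus K)\le Cq^{-2/p},\qquad\lambda_{q+1}(K)\ge q^{2/p}/C.$$

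**Proof.** Apply Theorem 2 with $q\asymp n^{p/(2+p)}$, noting that $\lambda_{q+1}(K)$ is nondecreasing in $q$. ■

The choice $p=d$ characterizes the pairs $(\mathcal X,f)$ for which Stone's rate holds for (1). For the unweighted criterion used in [5], the lower bound on $f$ can be replaced by an exact condition.

**Corollary 2** *Assume* **H0** *and* **H1**. *Let $\mathcal X=(0,1)^d$, $m\ge1$, and let $\nu$ be Lebesgue measure. If $\int1/f<\infty$, then $R_n(\nu)=\mathcal O(n^{-2m/(2m+d)})$. Otherwise $n^{2m/(2m+d)}R_n(\nu)\to\infty$.*

**Proof.** See Appendix.

For regular densities, the same integral appears in the sharp constant of Efromovich and Pinsker [8].

**Example 1: Cauchy regressors**

Let $\mathcal X=\mathbb R$, $m=1$, and let $f$ be the Cauchy density, one of the examples of [5]. Take $\eta=(\log n/n)^{1/3}$. Cut $K=[-n,n]$ into $q\asymp\eta^{-1}\log n$ intervals $I$ of length comparable to $\eta(1+|x|)$, $x\in I$. Since $|I|\mu(I)\asymp\eta^2$, Poincaré's inequality gives $\lambda_{q+1}(K)\gtrsim\eta^{-2}$.

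Conversely, on each $I\subset[1,\sqrt n]$ place a tent function of squared height $c/(n\mu(I))$. There are $\asymp\eta^{-1}\log n$ of them, each with energy $\asymp c/(n\eta^2)$, so they form an admissible family for small $c$. Therefore
$$R_n(\mu)\asymp(\log n/n)^{2/3}.$$

**Example 2: Hölder boundaries**

Let $m=1$, $d\ge2$ and $0<\alpha<1$. Let the design be uniform on a bounded domain which is locally the subgraph of an $\alpha$-Hölder function, and put $p=\max\{d,(d-1)/\alpha\}$. Netrusov and Safarov [17] proved that the number of Neumann eigenvalues of $\mathcal X$ below $\lambda$ is $\mathcal O(\lambda^{p/2})$. Restricting the mass to a window can only raise the eigenvalues, so
$$R_n(\mu)=\mathcal O(n^{-2/(2+p)}).$$

The exponent is sharp. Inside the top face $\{x_d=0\}$ of a cube, choose disjoint $(d-1)$-dimensional cubes of side $\asymp k^{-2}$. Pave the $k$th one with pyramids of base $h=2^{-k}$ and height $h^\alpha$. For $h^{d-1+2\alpha}\asymp1/n$, the functions equal to $ch^{-\alpha/2}x_d$ on one of these pyramids and to zero elsewhere form an admissible family. Hence
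$$R_n(\mu)\gtrsim n^{-2\alpha/(2\alpha+d-1)}(\log n)^{-2(d-1)}.$$
Stone's rate thus holds on all such domains exactly when $\alpha\ge(d-1)/d$.

## 6 Conclusion

For bounded functions with one square integrable derivative, restricting to a window and fitting a series by least squares is optimal for the weighted error, within an absolute constant, on every open set and for every positive density. For more derivatives, series estimators remain optimal for every density on Lipschitz domains, while on a general domain all linear methods may be reduced to a logarithmic rate.

These results concern integrated errors and a known design. We have not treated the sup-norm or adaptation to an entirely unknown density, and we do not claim that the exponent in Theorem 3 a) is sharp.

## 7 Appendix

The first lemma uses a leave-one-out argument in the manner of Forster and Warmuth [9].

**Lemma 1** *Let $V$ be the span of $e_1\mathbf I_K,\dots,e_q\mathbf I_K$. Under* **H1**, *if $|g|\le1$, the estimator (4) satisfies*
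$$\mathbf E\|\widehat g_n-g\|_\mu^2\le4\inf_{v\in V}\|g-v\|_\mu^2+12\,q/n.$$

**Proof.** Take $n+1$ observations. Let $P$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the vectors of values of functions of $V$, and let $\mathbf g=(g(X_i))$. Let $v_i$ be the unclipped fit computed without observation $i$.

If $Y_i$ is replaced by $v_i(X_i)$, then $v_i$ is a least squares fit for the full sample. Consequently
$$(1-P_{ii})\,[v_i(X_i)-g(X_i)]=(P\mathbf g-\mathbf g)_i+\sum_{j\ne i}P_{ij}U_j.$$
The expected sum of the squares of the right-hand sides is at most $(n+1)\inf_V\|g-v\|_\mu^2+q$. The indices with $P_{ii}\le1/2$ contribute at most four times this amount to the sum of squared errors. There are at most $2q$ other indices, and each contributes at most $4$ after clipping. Divide by $n+1$ and use exchangeability. ■

**Lemma 2** *Under* **H2** *there is an $A\ge1$, depending only on $m$ and $\mathcal X$ and equal to $1$ if $m=1$, such that*
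$$\mathbf E\,\mathcal E(\sin\langle\xi,\Phi\rangle)\le A\,\mathcal E(\Phi)$$
*for every finite family with $|\Phi|\le1$, where $\xi$ is a standard Gaussian vector.*

**Proof.** For $m=1$ this is the chain rule. For $r\le m$, a derivative of order $r$ of $\sin\langle\xi,\Phi\rangle$ is bounded by a sum of products $\prod_i|\langle\xi,\partial^{\beta_i}\Phi\rangle|$ with $|\beta_i|\geq1$ and $\sum|\beta_i|=r$. Gaussian moment bounds and Young's inequality give
$$\mathbf E|\nabla^r\sin\langle\xi,\Phi\rangle|^2\le C\sum_{j=1}^r|\nabla^j\Phi|^{2r/j}.$$

On $\mathbb R^d$ we use the pointwise inequality (see [16])
$$|\nabla^ju|\le C\|u\|_\infty^{1-j/r}(\mathcal M|\nabla^ru|)^{j/r}\quad\text{a.e.},$$
where $\mathcal M$ is the maximal operator. Apply it to $u=\langle b,\Phi\rangle$ for a countable dense set of unit vectors $b$. This gives $|\nabla^j\Phi|^{2r/j}\le C(\mathcal M|\nabla^r\Phi|)^2$, with $C$ independent of the size of the family. The maximal theorem concludes the proof in this case.

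On a bounded connected Lipschitz domain, first subtract from $\Phi$ its mean and apply Stein's linear extension operator [22], which is bounded on both $L^\infty$ and $W^{m,2}$. Testing against unit vectors shows that the extended family is bounded by a constant. Its energy is at most $C\mathcal E(\Phi)$ by Poincaré's inequality, so the bounds on $|\nabla^j\Phi|$ follow as before. ■

**Proof of Theorem 1.**

a) We begin with the lower bound. Let $\Phi$ be admissible, $v=\int|\Phi|^2d\nu$ and $\rho=1/(100\sqrt A)$. Draw the regression function as $g_\xi=\rho\sin\langle\xi,\Phi\rangle$.

We use the van Trees argument [11]. Fix $x$ and put $b=\Phi(x)$. The derivative of the logarithm of the joint density with respect to $\xi$, in the direction $b$, is
$$Z=-\langle b,\xi\rangle+\rho\sum_iU_i\cos\langle\xi,\Phi(X_i)\rangle\,\langle b,\Phi(X_i)\rangle.$$
By (A3), $\mathbf EZ^2\le2|b|^2$. For any estimator with finite second moment at $x$, integration by parts gives
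$$\mathbf E\,[\widehat g_n(x)-g_\xi(x)]Z=\rho|b|^2\,\mathbf E\cos\langle\xi,b\rangle=\rho|b|^2e^{-|b|^2/2}.$$
Since $|b|\le1$, the Cauchy–Schwarz inequality and integration in $x$ yield
$$\mathbf E\|\widehat g_n-g_\xi\|_\nu^2\ge\rho^2v/(2e). \tag{6}$$

Let $r^2=100\rho^2v$, and let $E$ be the event that $g_\xi\in\mathcal G$ and $\|g_\xi\|_\nu\le r$. We have $\mathbf E\|g_\xi\|_\nu^4\le3\rho^4v^2$. Together with Lemma 2 and Markov's inequality, this gives $P(E^c)\le4\cdot10^{-4}$.

Take an estimator with maximal risk $R$ on $\mathcal G$, and project it onto the ball of radius $r$ in $L^2(\nu)$. On $E$ this does not increase the error. Applying (6) to the projected estimator, we get
$$\frac{\rho^2v}{2e}\le R+2r^2P(E^c)+2\sqrt3\,\rho^2v\,P(E^c)^{1/2}\le R+0.15\,\rho^2v.$$
Thus $R\ge0.03\,\rho^2v$, which proves the first inequality.

For the upper bound, write $S=S_n(\nu)$. For a kernel $w\in L^2(\nu\otimes\mu)$, let $Wg(x)=\int w(x,y)g(y)\mu(dy)$ and
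$$Q(w,g)=\|Wg-g\|_\nu^2+\|w\|^2/n.$$
As $\mathbf E(Y_i^2|X_i)\le2$, the linear estimator $n^{-1}\sum_iY_iw(x,X_i)$ has risk at most $2Q(w,g)$. It therefore suffices to find $w$ such that
$$Q(w,g)\le S\quad\text{for all }g\in\mathcal G. \tag{7}$$

Take finitely many $g_j\in\mathcal G$ and probability weights $\pi_j$. Let $\Phi=(\sqrt{\pi_j}\,g_j)$ have Gram matrix $G$ in $L^2(\mu)$, and put $\Psi=(I+nG)^{-1/2}\Phi$. The family $\Psi$ is the image of $\Phi$ under a contraction, and its Gram matrix is $G(I+nG)^{-1}\le I/n$. So it is admissible. For $w(x,y)=n\langle\Psi(x),\Psi(y)\rangle$, a direct computation gives
$$\sum_j\pi_jQ(w,g_j)=\int\langle\Phi,(I+nG)^{-1}\Phi\rangle\,d\nu=\int|\Psi|^2d\nu\le S.$$

The functions $Q(\cdot,g)$ are convex and weakly lower semicontinuous on the weakly compact ball $\|w\|^2\le nS$. By the minimax theorem, the sets $\{w:Q(w,g)\le S\}$ have the finite intersection property. Compactness then gives (7).

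b) Take $\nu=\mu$ and $w$ as in (7). Let $V$ be the spectral subspace of $(I-W)^*(I-W)$ associated with $[0,1/4]$. Every unit vector $h\in V$ has $\|Wh\|_\mu\ge1/2$, so $\dim V\le4\|w\|^2$. Moreover, $\operatorname{dist}(g,V)^2\le4\|g-Wg\|_\mu^2$. Lemma 1, with $K=\mathcal X$, bounds the risk by $48\,Q(w,g)$. ■

**Proof of Theorem 2.**

a) For $g\in\mathcal G$, the squared distance from $g$ to the span of $e_1^K\mathbf I_K,\dots,e_q^K\mathbf I_K$ is at most $\mu(\mathcal X\setminus K)+L^2/\lambda_{q+1}(K)$. Apply Lemma 1.

b) Put $S=S_n(\mu)>0$ and $t=2S/L^2$. By Theorem 1, it suffices to prove that $\inf\Delta_n(K,q)\le4S$.

Let $\mathbb H$ be the Hilbert space with squared norm $\mathcal E(h)+\|h\|_\mu^2$. We maximize
$$J(\Phi)=\int|\Phi|^2d\mu-t\,\mathcal E(\Phi)$$
over all finite or infinite sequences $\Phi$ in $\mathbb H$ which satisfy (A1) and (A3).

Let us check that the maximum is attained. Take a maximizing sequence $\Phi^k$ with $J(\Phi^k)\ge0$. The positive operators $\sum_j\varphi_j^k\otimes\varphi_j^k$ on $\mathbb H$ have trace at most $1+1/t$. A subsequence converges weak-* in the trace class to an operator $\sum_j\varphi_j\otimes\varphi_j$. For every bounded nonnegative quadratic form $B$ on $\mathbb H$,
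$$\sum_jB(\varphi_j)\le\liminf_k\sum_jB(\varphi_j^k),$$
and the sums converge if $B$ is compact.

This gives (A3) for $\Phi=(\varphi_j)$, and $\mathcal E(\Phi)\le\liminf\mathcal E(\Phi^k)$. It also gives $\int_E|\Phi^k|^2d\mu\to\int_E|\Phi|^2d\mu$ for every measurable subset $E$ of a window. Windows exhaust $\mathcal X$ in measure and $|\Phi^k|\le1$. Hence $\Phi$ satisfies (A1), and the convergence holds for $E=\mathcal X$ as well. So $\Phi$ is a maximizer.

Let $v=\int|\Phi|^2d\mu$. From $J(\Phi)\ge0$ we get $\mathcal E(\Phi)\le v/t$. The finite subfamilies of $\min\{1,L\,\mathcal E(\Phi)^{-1/2}\}\,\Phi$ are admissible, so $S\ge\min\{v,tL^2\}$. Since $tL^2=2S$, it follows that $v\le S$.

Now regard $\Gamma=\sum_j\varphi_j\otimes\varphi_j$ as an operator on $L^2(\mu)$. It has trace $v$ and is at most $I/n$. Let $F$ be its eigenspace for the value $1/n$, let $q=\dim F$, and let $K_0=\{|\Phi|<1\}$. Then
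$$q/n\le S,\qquad\mu(\mathcal X\setminus K_0)\le S. \tag{8}$$

Let $h\in\mathbb H$ be orthogonal to $F$ in $L^2(\mu)$. Because $\Gamma$ is compact, its norm on $F^\perp$ is less than $1/n$. Thus $\Psi=(\sqrt s\,h,\Phi)$ satisfies (A3) for small $s>0$. The sequence $\Psi/\max\{1,|\Psi|\}$ satisfies (A1) and (A3). Its energy is at most $\mathcal E(\Psi)$, because projection onto the unit ball of $\ell^2$ is a contraction. The maximality of $\Phi$ therefore gives
$$\int\min\Big\{h^2,\frac{1-|\Phi|^2}s\Big\}d\mu\le t\,\mathcal E(h).$$
Letting $s\downarrow0$, we obtain
$$\int_{K_0}h^2d\mu\le t\,\mathcal E(h)\qquad\text{for all }h\in\mathbb H\cap F^\perp. \tag{9}$$

Let $K\subset K_0$ be a window. If $\lambda_{q+1}(K)<1/t$, then $\int_Kh^2d\mu>t\,\mathcal E(h)$ for all nonzero $h$ in a space of dimension $q+1$. After truncating a basis at a high level, we may suppose that this space lies in $\mathbb H$. It then contains a nonzero element of $F^\perp$, contradicting (9).

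Hence $L^2/\lambda_{q+1}(K)\le2S$. Since $\mu(K_0\setminus K)$ can be made arbitrarily small, (8) completes the proof. ■

The next two lemmas prepare the proof of Theorem 3. For $N$ a power of two, let $H=(H_{ti})$ be an $N\times N$ matrix with entries $\pm1$, orthogonal columns, and first column equal to $1$. Let $\mathcal T$ be the triangle $\{(x,y):-10<x<0,\ |y|<|x|/2\}$. Its two sides through the origin are called the upper and lower sides.

A *linkage* is a finite family of disjoint open simple polygons in $\mathcal T$, called *plates*, with the following properties.

- Their closures meet only at finitely many *joints*, each of which is a convex corner of exactly two plates.
- Their closures meet $\partial\mathcal T$ only at $4N$ *terminals*, each of which is a convex corner of one plate.
- The upper and lower sides each carry $2N$ terminals, labelled $1,\dots,N,1,\dots,N$ from left to right.

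A *state* is a choice of an affine function on each plate, such that the two values at each joint agree.

**Lemma 3** *There is an absolute constant $C_0$ with the following property. Let $\mathcal P=\{H\beta:\sum|\beta_i|\le C_0\}$. For every $N$ and $\delta\in(0,1)$ there are a linkage of total area at most $N^{-2}$ and a number $\kappa>0$ such that:*

**a)** *Suppose that $|g|\le1$ and $\int|\nabla^2g|^2\le\kappa$ on the plates, and that the two limits of $g$ at each joint differ by at most $\kappa$. Then there is a $\tau\in\mathcal P$ such that, for every $t$, the limit of $g$ at each terminal labelled $t$ is within $\delta$ of $\tau_t$.*

**b)** *For every $i$ there is a state, with values and gradients bounded by $C_0$, which is within $\delta$ of $H_{ti}$ at each terminal labelled $t$.*

**Proof.** Place the terminals within distance $c\delta$ of the origin, where $c$ is a small absolute constant. Choose a sequence $I_0,\dots,I_J$ of subsets of $\{1,\dots,N\}$ such that:

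- consecutive sets differ by exactly one element;
- every subset occurs;
- the terminals, in their order along $\partial\mathcal T$, are assigned increasing indices $j$, and $I_j=\{i:H_{ti}=1\}$ when the terminal has label $t$.

Form the grid graph with vertices $(i,j)$, $0\le i\le N$, $0\le j\le J$. Give *height* $0$ to the edges on which $j$ is constant, and height $2$ to those on which $i$ is constant. For each $j\ge1$, add one diagonal of height $1$. It joins $(i,j-1)$ to $(i-1,j)$ if $I_j$ is obtained from $I_{j-1}$ by adding $i$, and $(i-1,j-1)$ to $(i,j)$ if it is obtained by removing $i$.

Double every edge, and mark one point on each copy. These points will be the joints. Finally, connect the terminal of index $j$ to the vertex $(0,j)$.

This graph is planar, with the terminals on the outer face in the right order, so it has a polygonal drawing in $\overline{\mathcal T}$. A piecewise linear homeomorphism fixing $\partial\mathcal T$ can carry any finite list of distinct interior points to any other. We may thus suppose that the two joints of an edge of height $a$ lie on the line $y=a$, one with $x\in(-9,-8)$ and the other with $x\in(-6,-5)$.

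Cutting the drawing at the joints leaves one tree for each vertex. The plates are thin polygonal neighbourhoods of these trees, pointed at their ends.

In a state, the functions at the two ends of an edge of height $a$ agree on the whole line $y=a$. The grid edges therefore force the function at $(i,j)$ to have the form
$$\sigma x+r_j(1-y/2)+p_i\,y/2.$$
Put $\theta_i=p_i-p_{i-1}$. The diagonals say that $r_j-r_{j-1}$ equals $\theta_i$ when $i$ is added and $-\theta_i$ when it is removed. So the states are exactly the functions of this form for which
$$r_j=r+\sum_{i\in I_j}\theta_i\quad\text{for some }r\in\mathbb R. \tag{10}$$
For b), take $\sigma=p_0=0$, $r=-1$, $\theta_i=2$, and all other $\theta$'s equal to zero.

For a), note that on a planar polygon $g$ is uniformly within $C\|\nabla^2g\|_2$ of an affine function, where $C$ depends on the polygon. The states form the kernel of a linear map in finite dimension. For small enough $\kappa$, the function $g$ is therefore uniformly within $\delta/2$ of a state.

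This state is bounded by $2$ at the joints. Every plate has two well separated joints on $y=0$ and one on $y=2$, so $\sigma$, $p_i$ and $r_j$ are bounded by an absolute constant. Since all subsets occur in (10),
$$\sum_i|\theta_i|=\max_jr_j-\min_jr_j$$
is bounded by an absolute constant, and so is $r$. At a terminal labelled $t$, the state is within $\delta/2$ of $\tau_t=r+\sum_i\theta_i(1+H_{ti})/2$. The vector $\tau$ belongs to $\mathcal P$ if $C_0$ is large enough. ■

**Lemma 4** *Let $m\ge2$. Let $z$ be a convex corner of two disjoint open polygons $P_1,P_2$ whose closures meet, near $z$, only at $z$. There are open rectangles $B_\ell$, called bridges, which meet both polygons and shrink to $z$ as $\ell\to0$, such that:*

**a)** *If $|g|\le1$ and $\mathcal E(g)\le1$ on $P_1\cup P_2\cup B_\ell$, then the limits of $g$ at $z$ from $P_1$ and $P_2$ differ by $o(1)$, uniformly in $g$.*

**b)** *If $G_1,G_2$ are polynomials with $G_1(z)=G_2(z)$, the function equal to $G_i$ on $P_i$ extends smoothly to $B_\ell$, with values $G_1(z)+o(1)$ and energy $o(1)$ there.*

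**Proof.** Choose a vector $a_i$ pointing into the corner of $P_i$, in such a way that $0\notin[a_1,a_2]$. Let $B_\ell$ have axis $z+\ell[a_1,a_2]$ and width $\ell^{2m-2}$. A fixed fraction of it at each end lies in the corresponding polygon, and a fixed fraction in between lies outside both.

a) Map $B_\ell$ affinely onto the unit square. There the integral of $|\nabla^mg|^2$ becomes $\mathcal O(\ell^{2m}/\ell^{2m-1})$. So $g$ is uniformly within $\mathcal O(\sqrt\ell)$ of a polynomial of degree less than $m$. On each $P_i$ the functions $g$ are equicontinuous, by Sobolev's embedding. The polynomial is thus within $o(1)$ of a constant on a fixed subrectangle, hence on the whole square. Comparing the two ends proves the claim.

b) Interpolate between $G_1$ and $G_2$ with a smooth cutoff on the middle part. Since $G_1-G_2=\mathcal O(\ell)$ on the bridge, the derivatives of order $j\ge1$ are $\mathcal O(\ell^{1-j})$. The energy is therefore $\mathcal O(\ell)$. ■

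**Proof of Theorem 3.** We construct a planar domain $\Omega$ and take $\mathcal X=\Omega\times(0,1)^{d-2}$. Implicit constants depend only on $m$ and $d$.

*Step 1: the domain.* For $k\ge1$, put
$$s=2^{-k},\qquad N=2^{4^k},\qquad\delta=s/N.$$
To describe the $k$th *block*, use coordinates with origin $(3s,1)$ and unit length $\delta$.

Its *nodes* are the points $(a,2b)$, with integers $0\le a,b\le N$ and $a\equiv b\pmod 2$. Its *gates* are the segments $[a,a+1]\times\{2b+1\}$, with $0\le a,b<N$. Each gate has one lower node, on the row $2b$, and one upper node, on the row $2b+2$, with abscissas in $\{a,a+1\}$. Two gates whose indices $(a,b)$ are adjacent in the square lattice share a node.

At every node, put a copy of the linkage of Lemma 3, with its origin at the node, reduced by a small factor $\omega$. Divide each gate into $N$ equal open intervals, labelled from left to right. Join interval $t$, by an open triangle, to a terminal labelled $t$ at each of the two nodes of the gate. We use the side of $\mathcal T$ which faces the gate, and its left or right group of terminals according to the position of the gate.

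The interval and its two triangles form a *room* with label $t$. For small $\omega$, the $N^3$ rooms are disjoint from each other and from the plates. Their triangles have diameter $\lesssim\delta$ and area $\asymp\delta^2/N$.

Add the rectangle $(0,3)\times(-1,0)$. Connect each block to it by a triangular *stem*, whose base $(3s,3s+1/N)\times\{0\}$ is included in $\Omega$ and whose apex is a lower terminal of the node $(0,0)$. Finally, add a bridge at every joint and at every terminal in use. The resulting set $\Omega$ is bounded, open and connected.

The plates and bridges of block $k$ are a union of $b_k\ge N$ convex sets, where $b_k$ does not depend on $\omega$ or on the size of the bridges. We choose first $\omega$, and then the bridges, so small that:

- $\omega^2\le\kappa$;
- the plates and bridges have total area $a_k\le8^{-k}b_k^{-2}$;
- the differences in Lemma 4 a) are at most $\min(\kappa,\delta)$;
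- for each of the $N$ functions of Step 2, the extensions of Lemma 4 b) have total energy at most $1$ and increase the supremum by at most $1$.

*Step 2: the lower bound.* Fix a block and an index $i\le N$. Define a function on $\Omega$ as follows.

- On each linkage of the block, take the state of Lemma 3 b).
- On each room, take the affine function of $y$ which matches the two terminal values.
- On the stem, take the multiple of $y^m$ which matches the terminal value.
- Extend across the bridges by Lemma 4 b), and take zero elsewhere.

The first-order energy is scale invariant in the plane. Each of the $\mathcal O(N^2)$ linkages thus contributes $\mathcal O(N^{-2})$ to the energy. On the rooms the gradient is bounded, because the terminal values differ by at most $2\delta$. So the function and its energy are bounded independently of $k$ and $i$.

Multiply by a small constant $\rho\le1/4$, and regard the result as a function on $\mathcal X$. We obtain $g_i\in\mathcal G$ with
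$$|g_i-\rho H_{ti}|\le\rho\delta\quad\text{on the rooms of this block with label }t.$$

Choose the first block with $N\ge C_1n^2$, where $C_1$ is a large constant. Then $s^2\gtrsim1/\log n$. With probability at least $1/2$, no observation falls in the plates, bridges or stem of this block, and the observations in its rooms have distinct labels. Condition on such a design, and let $i$ be uniform on $\{1,\dots,N\}$.

Fix a point $x$ in a room of the block, so that $\rho/2\le|g_i(x)|\le1/2$. Before clipping, a linear estimator equals $Z=\sum_jw_jY_j$ at $x$. The rows of $H$ are orthogonal and $n\delta^2\le1$, so
$$\frac1N\sum_i\Big[\sum_jw_jg_i(X_j)\Big]^2\le2\rho^2(1+n\delta^2)|w|^2\le|w|^2.$$

If $|w|\le\rho/20$, then $\mathbf EZ^2\le\rho^2/200$, and $|Z|<\rho/4$ with probability at least $0.9$. If $|w|>\rho/20$, the Gaussian noise gives $|Z-g_i(x)|\ge\rho/20$ with probability at least $0.3$. In both cases the mean squared error at $x$ is $\gtrsim\rho^2$, with or without clipping. The rooms have total area $\asymp s^2$, which proves b).

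*Step 3: an entropy bound.* Let $\varepsilon>0$ be small. We show that the class $\mathcal G(\Omega)$ has a net in $L^2(\Omega)$ with
$$\text{squared radius}\lesssim\varepsilon,\qquad\log(\text{cardinality})\lesssim\varepsilon^{-2}. \tag{11}$$

First approximate $g$ by zero on the blocks and stems with $s<\sqrt\varepsilon$. Do the same on the plates and bridges of the blocks with $a_k\le2^{-k}\varepsilon$. These sets have total area $\lesssim\varepsilon$.

Next consider the rectangle, the remaining stems, plates and bridges, and the rooms of the blocks with $\delta>\sqrt\varepsilon$. Intersect their convex pieces with a square grid of mesh $\sqrt\varepsilon$, and count the resulting cells.

- The rectangle and the stems give $\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$ cells.
- If $a_k>2^{-k}\varepsilon$, then $b_k\le2^{-k}\varepsilon^{-1/2}$. So the plates and bridges give $\mathcal O(\varepsilon^{-3/2})$ cells in all.
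- If $\delta>\sqrt\varepsilon$, then $N\le\varepsilon^{-1/2}$. So the rooms of such a block give $\mathcal O(N^3\delta^2/\varepsilon)=\mathcal O(s^2\varepsilon^{-3/2})$ cells.

On each cell, replace $g$ by its mean, rounded to a multiple of $\sqrt\varepsilon$. Where a bridge overlaps another piece, use either value. By Poincaré's inequality for convex sets [19], the total squared error is $\lesssim\varepsilon$. The logarithm of the number of approximants is $\lesssim\varepsilon^{-3/2}\log(1/\varepsilon)$.

There remain the rooms of the blocks with $\delta\le\sqrt\varepsilon\le s$. Fix such a block. Enlarging a linkage to its original size multiplies $\int|\nabla^2g|^2$ by $\omega^2\le\kappa$. Lemma 3 a) therefore assigns a vector $\tau(z)\in\mathcal P$ to each node $z$. At the corresponding tip of a room labelled $t$, the limit of $g$ is within $2\delta$ of $\tau_t(z)$.

Map each triangle of a room affinely onto a fixed triangle. The Sobolev and Poincaré inequalities then give
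$$(\text{oscillation of }g\text{ on the room})^2\lesssim N\times(\text{energy of }g\text{ on the room}).$$

Write $|\tau|_N^2=N^{-1}\sum_t\tau_t^2$. For a gate $\gamma$, let $\tau^\gamma$ be the vector of its lower node, and let $E_\gamma$ be $\delta^2$ plus the energy of $g$ on its rooms. Summing the last inequality over the labels, we obtain
$$\sum_t\int_{\text{room }t\text{ of }\gamma}(g-\tau_t^\gamma)^2\lesssim\delta^2E_\gamma.$$
The vectors of the two nodes of $\gamma$ are likewise at squared distance $\lesssim E_\gamma$. Hence, for adjacent gates,
$$|\tau^\gamma-\tau^{\gamma'}|_N^2\lesssim E_\gamma+E_{\gamma'}.$$

Choose a power of two $u\le N$ with $u\delta\asymp\sqrt\varepsilon$, and group the gates into $\asymp s^2/\varepsilon$ squares of $u\times u$ gates. In each square, replace $g$ on the rooms labelled $t$ by $\bar\tau_t$, where $\bar\tau\in\mathcal P$ is the average of the $\tau^\gamma$. By the discrete Poincaré inequality, the squared error on the block is $\lesssim\varepsilon\sum_\gamma E_\gamma$. Since $N^2\delta^2=s^2$, the sum of these errors over all blocks is $\lesssim\varepsilon$.

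Finally we use Maurey's sampling argument [20]. A vector $\bar\tau\in\mathcal P$ is the expectation of a random vector taking its values among the $2N$ columns of $\pm C_0H$. Some average of $p=\lceil s/\varepsilon\rceil$ such columns is therefore within squared distance $C_0^2/p$ of $\bar\tau$.

This replacement adds a squared error $\lesssim s^2/p\le s\varepsilon$ on the block. As $\log(2N)\asymp s^{-2}$, the logarithm of the number of approximants on the block is
$$\lesssim\frac{s^2}\varepsilon\,p\log(2N)\lesssim s\,\varepsilon^{-2}.$$
Both bounds are summable over $k$, which proves (11).

*Step 4: the upper bound.* Divide $(0,1)^{d-2}$ into cubes $Q$ of side $h$, and let $g_Q$ be the average of $g\in\mathcal G$ over the last $d-2$ variables in $Q$. When $d=2$, simply take $g_Q=g$. This averaging causes a squared error $\lesssim h^2$, and $h^{(d-2)/2}g_Q\in\mathcal G(\Omega)$.

Apply (11) with $\varepsilon=h^d$ for each $Q$, and clip the approximants. We obtain a net $\mathcal N$ of $\mathcal G$, bounded by $1$, with squared radius $\lesssim h^2$ and $\log|\mathcal N|\lesssim h^{-(3d-2)}$.

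Let $\widehat g_n$ minimize over $\psi\in\mathcal N$ the quantity
$$D(\psi)=\sum_i\big[(Y_i-\psi(X_i))^2-U_i^2\big].$$
This is the least squares estimator on $\mathcal N$. The Gaussian moment generating function and the bound $|\psi-g|\le2$ give
$$\mathbf E\exp\{cn\|\psi-g\|_\mu^2-D(\psi)/4\}\le1$$
for an absolute $c>0$. Summing over $\mathcal N$ and using Jensen's inequality, we find
$$\mathbf E\|\widehat g_n-g\|_\mu^2\lesssim\min_{\psi\in\mathcal N}\|\psi-g\|_\mu^2+\frac{\log|\mathcal N|}n\lesssim h^2+\frac{h^{-(3d-2)}}n.$$
The choice $h\asymp n^{-1/(3d)}$ proves a). ■

**Proof of Corollary 2.** Divide $\mathcal X$ into cubes $Q$ of side $h$.

Suppose that $\int1/f<\infty$. Let $P_h(x,y)$ be the kernel of the orthogonal projection in $L^2(dx)$ onto the piecewise polynomials of degree less than $m$. The linear estimator with kernel $w(x,y)=P_h(x,y)/f(y)$ has risk
$$\lesssim h^{2m}+(nh^d)^{-1}\int1/f.$$
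Take $h\asymp n^{-1/(2m+d)}$.

Suppose now that $\int1/f=\infty$. In each $Q$, place a rescaled copy of a fixed smooth bump, with squared height $\min\{1,1/(n\mu(Q))\}$. This family satisfies (A1) and (A3). If $f_h$ denotes the function equal on each cube to the mean of $f$, then
$$v=\int|\Phi|^2dx\asymp\frac1{nh^d}\int\min\{nh^d,1/f_h\}\,dx,\qquad\mathcal E(\Phi)\lesssim h^{-2m}v.$$
Rescaling $\Phi$ if necessary, we get $S_n(\nu)\gtrsim\min\{v,h^{2m}\}$.

Take $h\sim Bn^{-1/(2m+d)}$, with $B>0$ fixed. By Lebesgue's differentiation theorem and Fatou's lemma, the last integral tends to infinity, so $v/h^{2m}\to\infty$. Theorem 1 gives
$$\liminf_n n^{2m/(2m+d)}R_n(\nu)\gtrsim B^{2m},$$
and $B$ is arbitrary. ■
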